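\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proofof}[1]{\begin{proof}[\textbf{Proof of #1}]}{\end{proof}}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}_1}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\lb}{\lambda}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Universal consistency without universal kernels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

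\begin{document}
\maketitle

\begin{abstract}
Universal consistency of support vector machines (SVMs) on a compact metric space $\cX$ is usually derived from denseness of the reproducing kernel Hilbert space (RKHS) in $C(\cX)$. Christmann, Dumpert and Xiang asked whether this assumption can be weakened, and proposed denseness in probability. We show that it can be weakened if and only if the regularization parameters satisfy $n\lb_n\to0$, and we determine how far. The decisive quantity is the number of exceptional sets, among $N$ Lusin-type approximations of a function, that have to overlap. Overlap $o(\log N)$ yields a universally consistent SVM with one fixed kernel, and overlap $O(\log N)$ in general does not. Overlap $o(N)$ is equivalent to denseness in probability, and it is necessary and sufficient if the kernel may be drawn at random before the data are seen. In particular, the ordinary SVM classifier can be universally consistent although its RKHS contains only harmonic functions. It is also universally consistent, for explicit $\lb_n$, with the centered Gaussian RBF kernel, whose RKHS contains only functions with integral zero.
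\end{abstract}

\noindent{\bf Key words and phrases.} Machine learning; support vector machine; universal consistency; universal kernel; denseness in probability; Lusin theorem; reproducing kernel Hilbert space.

\section{Introduction}\label{intro}

Support vector machines minimize a regularized empirical risk over the RKHS $H$ of a kernel $k$ on an input space $\cX$. Their basic theoretical guarantee is universal consistency: the risk of the learned function tends to the Bayes risk, whatever distribution generates the data. For a continuous kernel on a compact metric space, this is proved under the assumption that $k$ is universal, i.e., that $H$ is dense in $C(\cX)$, see \citet{St01,St02} and \citet{SC08}. One may assume instead that $H$ is dense in $L_p(\mu)$ for all probability measures $\mu$, see \citet{SLS26} for a recent instance. By \citet{CDTU10}, however, the two assumptions are equivalent, and these authors describe them as necessary for universally consistent learning. We refer to \citet{SFL11} for related characterizations, and to \citet{SHS06} for conditions under which the infimum of the risk over $H$ equals the Bayes risk.

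Our goal is to find out how much denseness an SVM really needs. The question was raised by \citet{CDX16}. Using Lusin's theorem and an extension theorem, they showed that a class which approximates all continuous functions in probability approximates all measurable functions in probability. They also observed that the clipped versions of its members then come arbitrarily close to the Bayes risk. This leaves open whether an SVM finds such members, and there is a real obstacle. A function which is close to the target in probability may be huge on a small exceptional set. A convex loss notices this as soon as one data point falls into that set, because clipping takes place only after the optimization.

To be specific, let $D=((x_1,y_1),\ldots,(x_n,y_n))$ be a data set, $L$ a convex loss function, and $\lb_n>0$. We study the usual SVM without offset,
\begin{equation}\label{svm}
 f_D:=\arg\min_{f\in H}\ \frac1n\sum_{i=1}^nL(y_i,f(x_i))+\lb_n\|f\|_H^2 .
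\end{equation}
Predictions are made with $\sign f_D$ in classification and with $f_D$ clipped to the range of the outputs in regression. Let $E$ be a closed subspace of $C(\cX)$. Given a continuous target and a tolerance, choose $N$ approximations from $E$ so that the maximal number $r(N)$ of them which fail at one and the same point is as small as possible. Then $E=C(\cX)$ means that $r(N)=0$ for all targets and tolerances. We prove the following.
\begin{itemize}
\item If $r(N)=o(\log N)$, then $E$ is the closure of an RKHS whose SVM is universally consistent.
\item This order is sharp. There is a space $E$ with $r(N)=O(\log N)$ in which no SVM for regression is universally consistent, even if the kernel may change with $n$.
\item If the kernel may be drawn at random, once and independently of the data, then the exact condition is $r(N)=o(N)$. It is equivalent to denseness in probability for every input distribution, which is the condition proposed by \citet{CDX16}.
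\item For a given null sequence $(\lb_n)$, a universally consistent SVM with a non-universal kernel exists if and only if $n\lb_n\to0$.
\end{itemize}
The harmonic functions on $[0,1]^d$, $d\ge2$, have $r(N)\le d$, so the first statement applies to them. We also treat a completely explicit case, the centered Gaussian RBF kernel. We know of no earlier example of a continuous, non-universal kernel on a compact metric space for which (\ref{svm}) is universally consistent. The last statement explains why the standard theory does not meet such kernels. It works under conditions like $n\lb_n/\log n\to\infty$, see e.g., \citet{STS16}, and there we obtain the converse of Steinwart's theorem: universal consistency, even of the classifier alone, forces the kernel to be universal.

Several ingredients have predecessors. Denseness in measure with respect to one fixed measure is a classical topic, see e.g., \citet{PZ65}. Our bound on the stochastic error is the usual one for truncated estimates over linear spaces, see \citet[Ch.\,10 and 11]{GKKW02}. The room we exploit is the logarithmic gap between the sample size needed for that bound and the sample size needed to control the functions without truncation; for the latter see \citet{CDL13}. Functions with a large integral which vanish at given nodes are the standard tool for lower bounds in numerical integration, see \citet{No88}. \citet{MS19} and \citet{HHLS23} place spikes \emph{at} the data points in order to fit noise, whereas our functions are large \emph{between} the data points in order to satisfy the constraints which define $E$. Random kernels were proposed for computational reasons by \citet{RR07}. The second and third statement above show that randomization can also be indispensable for consistency.

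The paper is organized as follows. Section \ref{kernels} fixes the notions concerning kernels and loss functions, and Section \ref{tools} collects the facts from topology and approximation theory that we use. Section \ref{results} contains the main result, Theorem \ref{thm.main}, the threshold for $\lb_n$ in Theorem \ref{thm.threshold}, and the two examples.

\section{Kernels and loss functions}\label{kernels}

Throughout, $\cX$ is a compact metric space, $\cM(\cX)$ is the set of Borel probability measures on $\cX$, and all kernels are real-valued and continuous. Hence the RKHS $H$ is separable and continuously embedded in $C(\cX)$. We write $\Phi(x):=k(\cdot,x)$.

If $k=\sum_ie_i\otimes e_i$, i.e., $k(x,x')=\sum_ie_i(x)e_i(x')$, then $H$ consists of the functions $f=\sum_iw_ie_i$ with $w\in\ell_2$, and $\|f\|_H$ is the smallest norm of such a $w$, see \citet[Thm.\,4.21]{SC08}. For this $w$ and every index set $I$, the Cauchy--Schwarz inequality gives
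\begin{equation}\label{tail}
 \Bigl\|f-\sum_{i\in I}w_ie_i\Bigr\|_\infty\le\|f\|_H\,\Bigl\|\sum_{i\notin I}e_i^2\Bigr\|_\infty^{1/2}.
\end{equation}

\begin{definition}[\citealp{St01}]
A kernel is called \textbf{universal} if its RKHS is dense in $(C(\cX),\|\cdot\|_\infty)$.
\end{definition}

By the theorems of Hahn--Banach and Riesz, $k$ fails to be universal if and only if there are $\mu\in\cM(\cX)$ and a measurable $s:\cX\to\{-1,1\}$ with
\begin{equation}\label{annihilator}
 \int sf\,d\mu=0,\qquad f\in H.
\end{equation}
An example is the \emph{centered} kernel $k^\nu$, where $\nu\in\cM(\cX)$, which has the feature map $\Phi-\int\Phi\,d\nu$. Its RKHS consists of the functions $f-\int f\,d\nu$, $f\in H$, and the norm of such a function is the smallest possible value of $\|f\|_H$.

We write $\hat t:=\max\{-1,\min\{1,t\}\}$ for the clipped value of $t\in\R$, and $\sign0:=1$.

\begin{definition}
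Let $\cY\subset[-1,1]$ be closed. A continuous function $L:\cY\times\R\to[0,\infty)$ is an \textbf{admissible loss} if it is convex in its second argument and $L(y,\hat t)\le L(y,t)$ for all $y,t$. It is a \textbf{regression loss} if $\cY=[-1,1]$ and $L(y,t)=\ell(y-t)$, where $\ell$ is convex, $\ell(0)=0$, and $\ell(u)>0$ for $u\ne0$.
\end{definition}

Regression losses, such as the least squares, pinball and Huber losses, are admissible. So is the hinge loss $(1-yt)_+$ on $\cY=\{-1,1\}$. By convexity, an admissible loss is Lipschitz continuous in $t$ on bounded intervals, uniformly in $y$. We call it \emph{Lipschitz} if this holds on all of $\R$.

The data are drawn independently from a distribution $\PP$ on $\cX\times\cY$. We denote the risk, the empirical risk and the Bayes risk by $\cR_{L,\PP}$, $\cR_{L,D}$ and $\cR^*_{L,\PP}$. Comparison with $f=0$ in (\ref{svm}) shows
\begin{equation}\label{apriori}
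 \cR_{L,D}(f_D)+\lb_n\|f_D\|_H^2\le\cR_{L,D}(0)\le B_L:=\max_yL(y,0).
\end{equation}

\begin{definition}
The SVM is \textbf{$L$-consistent} for $\PP$ if $\cR_{L,\PP}(\hat f_D)\to\cR^*_{L,\PP}$ in probability or, equivalently, in expectation. It is \textbf{universally $L$-consistent} if this holds for all $\PP$. The \textbf{SVM classifier} is $\sign f_D$ for the hinge loss. It is universally consistent if, for all $\PP$, its misclassification probability converges in probability to the smallest possible one.
\end{definition}

Clipping does not change the sign. By Zhang's inequality, see \citet[Thm.\,2.31]{SC08}, universal consistency for the hinge loss therefore implies that of the SVM classifier. In regression, clipping is essential for our question: convergence of the unclipped risks for all noise-free distributions would make $H$ dense in every $L_1(\mu)$, which excludes (\ref{annihilator}).

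\section{Extension and approximation theorems}\label{tools}

Let $\mu\in\cM(\cX)$ and $\e>0$. By the theorems of Lusin and Tietze, see \citet[Thm.\,7.5.2, Thm.\,2.6.4]{Du02}, every measurable $f:\cX\to[-1,1]$ agrees with a continuous $g:\cX\to[-1,1]$ outside a set of measure less than $\e$. Let $L_0(\mu)$ be the space of measurable real functions with the metric $\int\min\{1,|f-g|\}\,d\mu$ of convergence in probability. We need the following special case of \citet[Thm.\,4.2]{CDX16}.

\begin{theorem}\label{thm.cdx}
If the closure of $E\subset C(\cX)$ in $L_0(\mu)$ contains $C(\cX)$, then $E$ is dense in $L_0(\mu)$.
\end{theorem}

The next result is the harmonic analogue of Runge's theorem. It is due to \citet{Wa29}, see also \citet[Sect.\,2.6]{AG01}.

\begin{theorem}[Walsh]\label{thm.walsh}
Let $d\ge2$ and let $K\subset\R^d$ be compact with connected complement. Then every function which is harmonic on a neighborhood of $K$ is a uniform limit on $K$ of harmonic polynomials.
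\end{theorem}

Recall that every uncountable compact metric space contains a Cantor set, and that every non-empty compact metric space is a continuous image of a Cantor set, see \citet[Cor.\,6.5, Thm.\,4.18]{Ke95}. For a compact metric space $F$, we equip $\cM(F)$ with the Wasserstein metric, which makes it a compact space with the topology of weak convergence. Baire's theorem, applied to the closed sets $\bigcap_{n\ge n_0}\{\Delta_n\le\delta\}$, then yields the following fact.

\begin{lemma}\label{lem.baire}
Let $\Delta_n:\cM(F)\to\R$ be continuous functions which converge pointwise to zero, and let $\delta>0$. Then there is an open ball in $\cM(F)$ on which $\Delta_n\le\delta$ for all sufficiently large $n$.
\end{lemma}

\section{Results}\label{results}

The following quantity measures how well the exceptional sets of Lusin-type approximations can be kept apart.

\begin{definition}
Let $E$ be a linear subspace of $C(\cX)$. For $g\in C(\cX)$, $\e>0$ and $N\in\N$, the \textbf{overlap} of $E$ is
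\[
 r_{g,\e}(N):=\min_{f_1,\ldots,f_N\in E}\ \max_{x\in\cX}\ \#\bigl\{l\le N:\ |f_l(x)-g(x)|>\e\bigr\}.
\]
We call $\{|f_l-g|>\e\}$ the \textbf{exceptional set} of $f_l$. We say that $E$ has overlap $o(\log N)$ if $r_{g,\e}(N)=o(\log N)$ for each fixed pair $(g,\e)$, and likewise for other orders.
\end{definition}

Note that $r_{g,\e}$ is non-decreasing. We first prove three simple lemmas. ``With high probability'' always means with probability tending to one as $n\to\infty$. The first lemma is a standard argument, except that the comparison function in (A) may depend on the sample and need not have a small risk.

\begin{lemma}\label{lem.sufficient}
Let $x_1,x_2,\ldots$ be independent with distribution $\mu$, and assume:
\begin{enumerate}
\item[(C)] There are linear spaces $V_n$ of functions and numbers $\delta_n\to0$ such that every $f\in H$ is within $\delta_n\sqrt{\lb_n}\|f\|_H$ of $V_n$ in the supremum norm, and the restriction of $V_n$ to $x_1,\ldots,x_n$ has dimension at most $d_n$, where $d_n/n\to0$ in probability.
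\item[(A)] For all $g\in C(\cX)$ and $\e>0$ there is, with high probability, an $f\in H$ with $\lb_n\|f\|_H^2\le\e$ and $\max_{i\le n}|f(x_i)-g(x_i)|\le\e$.
\end{enumerate}
Then the SVM is $L$-consistent for every admissible $L$ and every $\PP$ with marginal $\mu$. If $L$ is Lipschitz, the maximum in (A) may be replaced by the mean.
\end{lemma}

\begin{proofof}{Lemma \ref{lem.sufficient}}
Let $\sigma_i$ be independent random signs and $V\subset\R^n$ a subspace of dimension at most $d<n$. By Sauer's lemma there are at most $(en/(d+1))^{d+1}$ vectors $(\sign(v_i-u))_{i\le n}$ with $v\in V$, $u\in\R$. Since $\hat t=\frac12\int_{-1}^1\sign(t-u)\,du$, the maximal inequality for finite classes gives
\[
 \Ex\sup_{v\in V}\frac1n\sum_{i=1}^n\sigma_i\hat v_i\le\Bigl(\frac{2(d+1)}n\log\frac{en}{d+1}\Bigr)^{1/2}.
\]
By (C), the expected Rademacher average of the bounded class $\{\hat f:\lb_n\|f\|_H^2\le B_L\}$ thus tends to zero. Symmetrization and contraction, see e.g., \citet[Ch.\,11]{BLM13}, together with (\ref{apriori}) yield
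\[
 \cR_{L,\PP}(\hat f_D)\le\cR_{L,D}(\hat f_D)+o_P(1).
\]
Fix $\e\in(0,1)$. Since $L$ is admissible, the theorems of Lusin and Tietze provide a continuous $g:\cX\to[-1,1]$ with $\cR_{L,\PP}(g)\le\cR^*_{L,\PP}+\e$. With $f$ from (A) we get
\[
 \cR_{L,D}(\hat f_D)\le\cR_{L,D}(f_D)\le\cR_{L,D}(f)+\lb_n\|f\|_H^2\le\cR_{L,D}(g)+(\Lambda+1)\e,
\]
where $\Lambda$ is the Lipschitz constant of $L$ on $[-2,2]$, or on $\R$ in the second case. The law of large numbers for $\cR_{L,D}(g)$ completes the proof.
\end{proofof}

\begin{lemma}\label{lem.kernel}
Let $\cF_j\subset C(\cX)$, $j\in\N$, be finite families with $\#\cF_j=o(2^j)$, and let $b_j\ge1+\|\sum_{f\in\cF_j}f^2\|_\infty$. Define $a_0:=1$, $a_j:=4^{-j}a_{j-1}/b_j$, and
\[
 k:=\sum_{j\ge1}a_j\sum_{f\in\cF_j}f\otimes f,\qquad\lb_n:=a_j/j\quad\text{for }2^{j-1}\le n<2^j .
\]
Then $k$ is continuous, the closure of $H$ in $C(\cX)$ is the closed span of $\bigcup_j\cF_j$, and (C) holds for all $\mu$. Moreover, $\lb_n\|f\|_H^2\le1/j$ for $f\in\cF_j$ and $2^{j-1}\le n<2^j$.
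\end{lemma}

\begin{proofof}{Lemma \ref{lem.kernel}}
We have $\sum_{i>j}a_ib_i\le4^{-j}a_j=j4^{-j}\lb_n$, so the series converges uniformly. Let $V_n$ be the span of $\cF_1,\ldots,\cF_j$, which has dimension $o(n)$. Then (\ref{tail}) gives (C) and shows that $H$ lies in the closed span. Finally, each $f\in\cF_j$ belongs to $H$ with $\|f\|_H^2\le1/a_j$.
\end{proofof}

\begin{lemma}\label{lem.empty}
Let $\mu\in\cM(\cX)$. For each $n$, consider at least $n^{1-o(1)}$ Borel sets $W_l$ with $n\max_l\mu(W_l)=o(\log n)$ such that no point lies in more than $r=n^{o(1)}$ of them. Let $Z$ be the number of those $W_l$ which contain none of $n$ independent points with distribution $\mu$. Then $Z/\Ex Z\to1$ in probability.
\end{lemma}

\begin{proofof}{Lemma \ref{lem.empty}}
For large $n$, the set $W_l$ is missed with probability at least $e^{-2n\mu(W_l)}$, so $\Ex Z\ge n^{1-o(1)}$. Moving one point changes $Z$ by at most $r$. The Efron--Stein inequality gives $\operatorname{Var}Z\le nr^2=o((\Ex Z)^2)$.
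\end{proofof}

We are now in a position to state the main result.

\begin{theorem}\label{thm.main}
Let $\cX$ be a compact metric space.
\begin{enumerate}
\item[(i)] Let $E$ be a closed subspace of $C(\cX)$ with overlap $o(\log N)$. Then there are a kernel whose RKHS is a dense subspace of $E$ and a sequence $(\lb_n)$ such that the SVM is universally $L$-consistent for every admissible loss $L$.
\item[(ii)] If $\cX$ is uncountable, there is a closed subspace $E$ of $C(\cX)$ with overlap $O(\log N)$ and the following property. For all kernels $k_n$ with RKHSs $H_n\subset E$, all $\lb_n>0$, and every regression loss $L$, the SVM which uses $(k_n,\lb_n)$ at sample size $n$ is not universally $L$-consistent.
\item[(iii)] For every closed subspace $E$ of $C(\cX)$ the following are equivalent.
\begin{enumerate}
\item[(a)] $E$ is dense in $L_0(\mu)$ for every $\mu\in\cM(\cX)$.
\item[(b)] $E$ has overlap $o(N)$.
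\item[(c)] There are a sequence $(\lb_n)$ and a random kernel $k_\omega$, whose RKHS is always a dense subspace of $E$, such that for every admissible $L$ and every $\PP$ the SVM with kernel $k_\omega$ is $L$-consistent for $\PP$ for almost all $\omega$.
\item[(d)] For the least squares loss, $\inf_{f\in E}\cR_{L,\PP}(\hat f)=\cR^*_{L,\PP}$ for every $\PP$ on $\cX\times[-1,1]$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Condition (d) is necessary for the universal least squares consistency of any method that returns clipped functions from $E$, including methods which learn the kernel from the data. Hence, whenever any such method is universally consistent, so is the ordinary SVM with one randomly drawn kernel. The space in (ii) satisfies (b), so the randomization in (c) cannot be removed. Parts (i) and (ii) identify the exact order of overlap which guarantees a deterministic kernel. We do not claim that overlap $o(\log N)$ is necessary for each individual space.

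\begin{proofof}{Theorem \ref{thm.main}}
\emph{Part (i).} Let $(g_m)$ be dense in $C(\cX)$; then every tail of this sequence is dense. Put $r_m:=1+r_{g_m,1/m}$. Choose positive integers $M_j\to\infty$ so slowly that
\[
 M_j^2\max_{m\le M_j}r_m(2^j)=o(j),
\]
and let $N_j:=\lceil2^j/M_j^2\rceil$. For each $m\le M_j$, put into $\cF_j$ functions $f_1,\ldots,f_{N_j}\in E$ which attain $r_{g_m,1/m}(N_j)$. Add the $j$-th member of a dense sequence in $E$. Then $\#\cF_j\le M_jN_j+1=o(2^j)$. We take $k$ and $\lb_n$ from Lemma \ref{lem.kernel}, and it remains to check (A).

Fix $\mu$ and $m$, and let $2^{j-1}\le n<2^j$ with $M_j\ge m$. The measures of the $N_j$ exceptional sets belonging to $g_m$ add up to at most $r_m(2^j)$. Hence at least half of these sets $W$ satisfy
\[
 n\mu(W)\le2n\,r_m(2^j)/N_j\le2M_j^2r_m(2^j)=o(\log n).
\]
By Lemma \ref{lem.empty}, with high probability one of them contains no sample point. The corresponding $f\in\cF_j$ satisfies $\max_i|f(x_i)-g_m(x_i)|\le1/m$ and $\lb_n\|f\|_H^2\le1/j$. This gives (A), and Lemma \ref{lem.sufficient} applies.

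\medskip\noindent
\emph{Part (ii).} We first construct $E$. We then show that a universally consistent SVM in $E$ can use only a small multiple of $n$ dimensions, and finally that so few dimensions do not suffice.

\smallskip\noindent
\emph{Step 1: the space.} Choose a Cantor set $F\subset\cX$ and a point $x_*\notin F$, and identify $F$ with a product $\prod_{i\ge1}F_i$ of Cantor sets. A \emph{$J$-fiber} is a subset of $F$ obtained by fixing the first $J$ coordinates. The diameters of the $J$-fibers tend to zero uniformly as $J\to\infty$.

Let $S_i$ be the set of vectors in $[-1,1]^{2^i}$ with at most $i$ non-zero entries. Take a continuous surjection $F_i\to S_i$, regard it as a map on $F$, and give it the value $0$ at $x_*$. Extend it by Tietze's theorem to a map $\cX\to[-1,1]^{2^i}$. Compose the extension with the continuous retraction onto $S_i$ which replaces each entry $v_l$ by $\sign(v_l)(|v_l|-v^*)_+$, where $v^*$ is the $(i+1)$-th largest modulus. We obtain continuous maps $\varphi_i=(\varphi_{i,l})_{l\le2^i}:\cX\to S_i$ which vanish at $x_*$. On every $J$-fiber, the values of the $\varphi_i$ with $i>J$ can be prescribed independently.

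Let $(g_m)_{m\ge0}$ be dense in the unit ball of $C(\cX)$, let $m(i)$ be the exponent of $2$ in the prime factorization of $i$, and put $w_i:=2^{-i^3-8}$. We define $E$ as the closed span of the functions
\[
 e_{i,l}:=\varphi_{i,l}+2^{-i}w_i\,g_{m(i)},\qquad i\ge1,\quad l\le2^i .
\]
Given $g$ and $\e$, choose $t$ and $m$ with $\|g-tg_m\|_\infty\le\e$. For every $N$ there is an $i$ with $m(i)=m$ and $\log_2N\le i\le\log_2N+2^{m+1}$. The function $t2^iw_i^{-1}e_{i,l}$ equals $tg_m$ wherever $\varphi_{i,l}$ vanishes. Hence $r_{g,\e}(N)\le i$, and $E$ has overlap $O(\log N)$.

For a finite sum $f=\sum c_{i,l}e_{i,l}$ put $a_i(f):=\max_l|c_{i,l}|$ and $T(f):=\sum_iw_ia_i(f)$. Then
\begin{equation}\label{linear}
 \Bigl|f(x)-\sum_{i,l}c_{i,l}\varphi_{i,l}(x)\Bigr|\le T(f).
\end{equation}
If $c_{i,l}=0$ for all $i\le J$, then $\sum c_{i,l}\varphi_{i,l}$ takes the value $\sum_ia_i(f)\ge2T(f)$ on every $J$-fiber $G$. Consequently,
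\begin{equation}\label{fiber}
 \sup_ia_i(f)\le2\sup_G|f|\qquad\text{if }c_{i,l}=0\text{ for all }i\le J.
\end{equation}
The case $J=0$ shows that the $c_{i,l}$ extend to uniformly bounded linear functionals on $E$ and that $T$ extends to a continuous seminorm. By approximation, (\ref{fiber}) holds for all $f\in E$, and so does (\ref{linear}) at every point where only finitely many $\varphi_{i,l}$ are non-zero.

Now suppose that $(k_n,\lb_n)$ is universally consistent for the regression loss $\ell(y-t)$, with $H_n\subset E$. Replacing $k_n$ by $k_n/\lb_n$, we may assume $\lb_n=1$. We write $\|\cdot\|$ for the norm and $\Phi$ for the feature map of $H_n$. The objective in (\ref{svm}) is strongly convex and depends continuously on $D$, uniformly on bounded subsets of $H_n$. Hence $(D,x)\mapsto f_D(x)$ is continuous. If $\nu\mapsto\PP_\nu$ is weakly continuous on $\cM(F)$ and the Bayes risk does not depend on $\nu$, it follows that Lemma \ref{lem.baire} applies to
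\[
 \Delta_n(\nu):=\Ex_{D\sim\PP_\nu^n}\,\cR_{L,\PP_\nu}(\hat f_D)-\cR^*_{L,\PP_\nu}.
\]
Each time we use that lemma, we denote the center of the resulting ball by $\nu_0$ and its radius by $2\rho$, and we fix $J$ such that all $J$-fibers have diameter less than $\rho$.

\smallskip\noindent
\emph{Step 2: few dimensions.} Let $\kappa:=2^{-10}$. We claim that for all large $n$ there is a subspace $V_n\subset H_n$ with
\begin{equation}\label{few}
 \dim V_n\le\kappa n\qquad\text{and}\qquad\sup_ia_i(f)\le2n^2\|f\|\quad\text{for all }f\in H_n,\ f\perp V_n .
\end{equation}
Under $\PP_\nu$, let $x$ have distribution $\nu$ and let $y\in\{0,1\}$ be independent of $x$, with $y=1$ having probability $\eta>0$. Choose $\eta$ so small that $C(t):=\eta\ell(1-t)+(1-\eta)\ell(-t)$ satisfies $C(1)>C(0)$. Then $C\ge c+\min C$ near $t=1$ for some $c>0$. Put $\pi_0:=\eta(2/\kappa)e^{-2/\kappa}$ and apply Lemma \ref{lem.baire} with $\delta:=c\pi_0/2$.

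Let $n$ be large and $q:=\lfloor\kappa n/2\rfloor$. Some empirical measure of $q$ points lies within $\rho$ of $\nu_0$. Let $G_1,\ldots,G_q$ be the $J$-fibers through these points. Then $\nu:=\frac1q\sum_u\delta_{z_u}$ satisfies $\Delta_n(\nu)\le\delta$ for every choice of $z_u\in G_u$. Assume that
\begin{equation}\label{rich}
 \max_{z\in G_u}\dist(\Phi(z),V)>n^2\qquad\text{for all }u\text{ and all }V\subset H_n\text{ with }\dim V<q .
\end{equation}
Choose the $z_u\in G_u$ so that the Gram determinant of $\Phi(z_1),\ldots,\Phi(z_q)$ is maximal. It is positive by (\ref{rich}), and maximality implies that each $\Phi(z_u)$ has distance greater than $n^2$ from the span of the others. So there is a function of norm less than $n^{-2}$ which is $1$ at $z_u$ and $0$ at the other points. Therefore any values in $[0,1]$ at $z_1,\ldots,z_q$ are interpolated by a function of norm at most $1/n$.

For $D\sim\PP_\nu^n$, compare $f_D$ with the interpolant of values that minimize the empirical loss at each $z_u$ separately. We find $\ell(1-f_D(z_u))\le1/n$ whenever $z_u$ occurs exactly once in $D$ and carries the label $1$. This event has probability $\eta\frac nq(1-\frac1q)^{n-1}\to\pi_0$. Hence $\Delta_n(\nu)\ge c\pi_0-o(1)>\delta$, a contradiction.

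Thus (\ref{rich}) fails for some $G_u$ and $V$, and $\sup_{G_u}|f|\le n^2\|f\|$ for all $f\perp V$. Let $V_n$ be spanned by $V$ and the representers in $H_n$ of the fewer than $2^{J+1}$ functionals $c_{i,l}$ with $i\le J$. Then (\ref{fiber}) gives (\ref{few}).

\smallskip\noindent
\emph{Step 3: few dimensions do not suffice.} Let $z_{i,l}\in F$ be a point at which $\varphi_{i,l}=1$ and all other $\varphi_{i',l'}$ vanish, and let $\mu_0:=\sum_{i,l}4^{-i}\delta_{z_{i,l}}\in\cM(F)$. Put $\ell_0:=\min\{\ell(1),\ell(-1)\}$ and $\theta:=\ell_0/(2\ell(1))\le\frac12$. We now consider
\[
 \PP_\nu:=\theta\,\delta_{(x_*,1)}+(1-\theta)\,\frac{\mu_0+\nu}2\otimes\delta_0,\qquad\nu\in\cM(F).
\]
These distributions have Bayes risk zero. Apply Lemma \ref{lem.baire} with $\delta:=\theta\ell(1/2)/2$, which gives new $\nu_0$, $\rho$ and $J$. Let $n$ be so large that $s:=\lfloor\frac14\log_2n\rfloor>J$.

Consider the restrictions to $V_n$ of the functionals $c_{i,l}$ with $i>s$. Among them choose a basis of their span, with index set $I$, whose determinant is in modulus at least half of the supremum. By Cramer's rule, each of the restrictions is a combination of this basis with coefficients in $[-2,2]$. Splitting $f\in H_n$ into its components in $V_n$ and $V_n^\perp$ and using (\ref{few}), we obtain
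\begin{equation}\label{norming}
 \sup_{i>s}a_i(f)\le2n\max_{(i,l)\in I}|c_{i,l}(f)|+6n^3\|f\| .
\end{equation}
Add further indices with $i>s$ until $I$ has $ps$ elements, where $p:=\lceil\kappa n/s\rceil$, and divide $I$ into $p$ groups of size $s$.

We define $\nu$ as the law of the following random point of $F$. Its first $J$ coordinates are distributed as under $\nu_0$. Choose a group and a number $t\in\{n^{-3},2n^{-3},\ldots,1\}$ uniformly and independently. Fix the remaining coordinates, as a function of this choice, so that the $s$ functions $\varphi_{i,l}$ of the group take the values $1,t,\ldots,t^{s-1}$ and all other $\varphi_{i,l}$ with $i>J$ vanish. This is possible because $S_i$ allows $i>s$ non-zero entries, and this is the place where the logarithmic overlap is used. By the choice of $J$ we have $\Delta_n(\nu)\le\delta$.

With high probability, $D\sim\PP_\nu^n$ has the following three properties.
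\begin{itemize}
\item The point $x_*$ occurs at most $2\theta n$ times.
\item Each $z_{i,l}$ with $i\le s$ occurs at least $4^{-i}n/8$ times.
\item The points drawn from $\nu$ have distinct values of $t$, and each group is chosen at least $s$ times.
\end{itemize}
Indeed, a repeated value of $t$ has probability at most $1/n$. The other statements follow from Chernoff's inequality and a union bound, since the expected count of $z_{i,l}$ is at least $4^{-i}n/4\ge\sqrt n/4$ and that of each group is at least $n/(4p)\ge128s$.

Fix such a $D$ and abbreviate $a_i=a_i(f_D)$, $T=T(f_D)$. By (\ref{apriori}) we have $\cR_{L,D}(f_D)\le2\theta\ell(1)=\ell_0$. Since $|u|\le1+\ell(u)/\ell_0$ by convexity, the sum of $|f_D|$ over the sample points in $F$ is at most $2n$. Now (\ref{linear}) at the points $z_{i,l}$ gives
\begin{equation}\label{low}
 a_i\le16\cdot4^i+T,\qquad i\le s.
\end{equation}
The numbers $c_{i,l}(f_D)$ of one group are the coefficients of a polynomial of degree less than $s$. By (\ref{linear}) and (\ref{low}), its modulus at each $t$ sampled for this group is at most
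\[
 2n+\sum_{i\le J}i\,a_i+T\le3n(1+T)
\]
for large $n$. There are $s$ such values in $[0,1]$, at mutual distance at least $n^{-3}$. Lagrange interpolation bounds all coefficients by $s(2n^3)^s\cdot3n(1+T)$. Because $n\le2^{4s+4}$ and $\|f_D\|^2\le B_L$, inequality (\ref{norming}) yields $\sup_{i>s}a_i\le2^{O(s^2)}(1+T)$. Altogether,
\[
 T\le\sum_{i\le s}w_i(16\cdot4^i+T)+2^{-s^3+O(s^2)}(1+T)\le\frac14+\frac T{256}+o(1)(1+T).
\]
Hence $T\le\frac12$ for large $n$. By (\ref{linear}) we have $f_D(x_*)\le\frac12$, although the label at $x_*$ is $1$. Therefore $\Delta_n(\nu)\ge(1-o(1))\,\theta\ell(1/2)>\delta$. This contradiction proves (ii).

\medskip\noindent
\emph{Part (iii).} (a)$\Rightarrow$(b). Fix $g$ and $\e,\delta\in(0,1)$. Suppose that the convex hull of the functions $\min\{1,|f-g|\}$, $f\in E$, does not meet the open convex set $\{u\in C(\cX):\max u<\delta\e\}$. A separating functional is positive, so there is a $\mu\in\cM(\cX)$ with $\int\min\{1,|f-g|\}\,d\mu\ge\delta\e$ for all $f\in E$, contrary to (a). Hence the two sets meet. Taking rational weights, we find $f_1,\ldots,f_{N_0}\in E$ with
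\[
 \frac1{N_0}\sum_{l=1}^{N_0}\min\{1,|f_l-g|\}<\delta\e\quad\text{on }\cX .
\]
No point lies in more than $\delta N_0$ of their exceptional sets. Repeating the list gives $r_{g,\e}(N)\le\delta N+N_0$.

(b)$\Rightarrow$(c). Let $(g_m)$ be dense in $C(\cX)$. For $m\le j$, choose $N$ with $r_{g_m,1/m}(N)\le4^{-j}N$, and draw $f_{j,m}$ uniformly from a list of $N$ functions attaining this overlap. Its exceptional set $W_{j,m}$ satisfies $\Ex\mu(W_{j,m})\le4^{-j}$ for every $\mu$. Let $\cF_j$ consist of $f_{j,1},\ldots,f_{j,j}$ and the $j$-th member of a dense sequence in $E$. There are only finitely many possibilities for $\cF_j$, so Lemma \ref{lem.kernel} can be applied with non-random $b_j$ and $\lb_n$. For fixed $\mu$, the series $\sum_j2^j\sum_{m\le j}\mu(W_{j,m})$ has finite expectation, and its terms tend to zero for almost all $\omega$. For these $\omega$, a sample of size $n\in[2^{j-1},2^j)$ misses $W_{j,1},\ldots,W_{j,j}$ with high probability. Thus (A) holds, and Lemma \ref{lem.sufficient} gives (c).

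(c)$\Rightarrow$(d) is clear.

(d)$\Rightarrow$(a). Let $g\in C(\cX)$ with $\|g\|_\infty<1$, and let $\PP$ be the law of $(x,g(x))$ for $x\sim\mu$. There are $f_n\in E$ with $\hat f_n\to g$ in $L_2(\mu)$, and $\|g\|_\infty<1$ implies $f_n\to g$ in probability. By linearity every continuous function is such a limit, and Theorem \ref{thm.cdx} gives (a).
\end{proofof}

The regularization parameters in Lemma \ref{lem.kernel} may decrease very fast. To find out how fast they have to decrease, we use centered kernels.

\begin{lemma}\label{lem.center}
Let $k$ be a universal kernel with RKHS $H$, let $\lb_n\to0$ and $\mu,\nu\in\cM(\cX)$, and assume (C) for $\mu$. Suppose that for every $\e>0$ there is, with high probability, an $h\in H$ with
\[
 \int h\,d\nu=1,\qquad\lb_n\|h\|_H^2\le\e,\qquad\max_{i\le n}|h(x_i)|\le\e .
\]
Then $k^\nu$ satisfies (C) and (A). The same is true with means in place of maxima.
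\end{lemma}

\begin{proofof}{Lemma \ref{lem.center}}
For (C), add the constants to $V_n$ and double $\delta_n$. For (A), approximate $g$ uniformly by a fixed $f_0\in H$ and use $f:=f_0-(\int f_0\,d\nu)\,h$. Since $\int f\,d\nu=0$, this function belongs to the RKHS of $k^\nu$, with norm at most $\|f\|_H$.
\end{proofof}

\begin{theorem}\label{thm.threshold}
Let $\cX$ be an infinite compact metric space and $(\lb_n)$ a null sequence of positive numbers.
\begin{enumerate}
\item[(i)] Let $\limsup n\lb_n>0$. If the SVM classifier with kernel $k$ is universally consistent, or if the SVM is universally $L$-consistent for some regression loss, then $k$ is universal.
\item[(ii)] Let $n\lb_n\to0$. Then there is a non-universal kernel for which the SVM is universally $L$-consistent for every admissible loss. In particular, the SVM classifier is universally consistent.
\end{enumerate}
\end{theorem}

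\begin{proofof}{Theorem \ref{thm.threshold}}
\emph{Part (i).} Let $k$ be non-universal and take $\mu$ and $s$ from (\ref{annihilator}). All limits are along a subsequence on which $n\lb_n$ is bounded away from zero. For $B>0$ let
\[
 \cG_n:=\{f\in H:\ \lb_n\|f\|_H^2\le B,\ \|f\|_{L_1(\mu)}\le B\}.
\]
Let $\Sigma:=\int\Phi\otimes\Phi\,d\mu$, whose eigenvalues $\xi_j$ are summable, and put $\tau:=n^{-1/2}$. On $\cG_n$ we have $\|f\|_H^2=O(n)$ and $\|f\|_{L_2(\mu)}^2\le B\|f\|_\infty=O(\sqrt n)$. Hence $\langle(\Sigma+\tau)f,f\rangle_H\le K\sqrt n$ for a constant $K$. The Cauchy--Schwarz inequality and dominated convergence give
\[
 \Ex\sup_{f\in\cG_n}\Bigl|\frac1n\sum_{i=1}^n\sigma_if(x_i)\Bigr|
 \le\Bigl(\frac{K\sqrt n}n\operatorname{tr}\bigl(\Sigma(\Sigma+\tau)^{-1}\bigr)\Bigr)^{1/2}
 \le\Bigl(K\sum_j\min\{\xi_j,\tau\}\Bigr)^{1/2}\to0 .
\]
By symmetrization and contraction, $\sup_{\cG_n}|\cR_{L',\PP}-\cR_{L',D}|\to0$ in probability for every Lipschitz admissible loss $L'$ and every $\PP$ with marginal $\mu$.

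For the hinge loss let $L':=L$. For a regression loss let $L'(y,t):=\tilde\ell(y-t)$, where $\tilde\ell\le\ell$ is convex and Lipschitz and agrees with $\ell$ on $[-2,2]$. In both cases $\cR_{L',D}(f_D)\le\cR_{L',D}(0)$. For the distributions chosen below, $\cR_{L',\PP}(f)\to\infty$ as $\|f\|_{L_1(\mu)}\to\infty$. Fix $B\ge B_L$ such that $\|f\|_{L_1(\mu)}=B$ implies $\cR_{L',\PP}(f)\ge\cR_{L',\PP}(0)+1$. If $f_D\notin\cG_n$, then a multiple $tf_D\in\cG_n$ with $0<t<1$ has $L_1(\mu)$-norm $B$, and its empirical risk is at most $\cR_{L',D}(0)$ by convexity. With high probability this is impossible. Hence
\begin{equation}\label{unclipped}
 \cR_{L',\PP}(f_D)\le\cR_{L',D}(f_D)+o_P(1).
\end{equation}

Consider first a regression loss. If $y$ is uniform on $[a,b]$ with $-1\le a<0<b\le1$, then $C(t):=\Ex\,\tilde\ell(y-t)$ has the derivative $(\tilde\ell(a-t)-\tilde\ell(b-t))/(b-a)$, which is strictly increasing near $0$. Moreover, $C'(0)$ depends continuously on $(a,b)$ and takes both signs. So there are $\zeta>0$ and two intervals whose functions $C_{\pm1}$ satisfy $C_{\pm1}'(0)=\mp\zeta$. Given $x\sim\mu$, let $y$ be uniform on the interval belonging to $s(x)$. By (\ref{annihilator}), every $f\in H$ satisfies
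\[
 \cR_{L',\PP}(f)-\cR_{L',\PP}(0)=\int\bigl(C_s(f)-C_s(0)+\zeta sf\bigr)\,d\mu .
\]
The integrand is a non-negative convex function of $f(x)$ which vanishes only at $0$. Thus (\ref{unclipped}) forces $f_D\to0$ in probability, and $\cR_{L,\PP}(\hat f_D)\to\cR_{L,\PP}(0)$. This exceeds the Bayes risk because $\zeta\ne0$.

Now consider the classifier. If all $f\in H$ vanish $\mu$-almost everywhere, it fails for $\mu\otimes\delta_{-1}$. Otherwise there is an $f_0\in H$ with $\|f_0\|_\infty\le1$ such that $A:=\{sf_0<0\}$ has positive measure. Let $\PP$ have marginal $\mu$ and $\Ex(y|x)=s(x)(\frac12-\frac14\mathbf 1_A(x))$. Then $s$ is the Bayes classifier, and both labels have conditional probability at least $\frac14$. From $(1-yt)_+=1-yt+(yt-1)_+$ and (\ref{annihilator}) we get, for $f\in H$,
\[
 \cR_{L,\PP}(f)=1+\frac14\int_Asf\,d\mu+\Ex\,(yf(x)-1)_+\ge1+\frac14\int_As\hat f\,d\mu\ge1-\frac14\,\mu(sf<0).
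\]
The equality shows $\cR_{L,\PP}(f_0)=1-c$ with $c>0$. By (\ref{unclipped}) and $\lb_n\to0$ we have $\cR_{L,\PP}(f_D)\le1-c+o_P(1)$. Hence $\mu(sf_D<0)\ge4c-o_P(1)$, and the excess misclassification probability is at least $c-o_P(1)$.

\medskip\noindent
\emph{Part (ii).} Since $\cX$ is infinite, it contains pairwise disjoint open balls $U_i$ with centers $z_i$, $i\in\N$. Let $b_i:\cX\to[0,1]$ be continuous with $b_i(z_i)=1$ and $b_i=0$ outside $U_i$. Choose $n_1<n_2<\cdots$ with $n\lb_n\le16^{-j}$ for $n\ge n_j$. Divide $\N$ into blocks $I_j$ with $2n_{j+1}$ elements and put $u_j:=\sum_{i\in I_j}b_i$. With $(g_m)$ dense in the unit ball of $C(\cX)$ and $\alpha_m:=2^{-m}\min_{n\le m^2}\lb_n$, define
\[
 k:=\sum_m\alpha_m\,g_m\otimes g_m+\sum_j2^{-j}\Bigl(u_j\otimes u_j+\sum_{i\in I_j}b_i\otimes b_i\Bigr),\qquad
 \nu:=\sum_j\frac{2^{-j}}{\#I_j}\sum_{i\in I_j}\delta_{z_i}.
\]
The series for $k$ converges uniformly, and $k$ is universal. We show that the non-universal kernel $k^\nu$ has the asserted property.

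Fix $\mu$. Let $V_n$ be spanned by the $g_m$ with $m\le\sqrt n$ and all functions $\sum_it_ib_i$, $t_i\in\R$. Its restriction to the sample has dimension at most $\sqrt n$ plus the number of balls that are hit. The expectation of this number is at most $\sum_i\min\{1,n\mu(U_i)\}=o(n)$. Since $\sum_{m>\sqrt n}\alpha_m=o(\lb_n)$, condition (C) follows from (\ref{tail}).

For $n_j\le n<n_{j+1}$, subtract from $u_j$ those $b_i$, $i\in I_j$, whose ball is hit by the sample. The resulting function $h_0$ vanishes on the sample, $\int h_0\,d\nu\ge2^{-j-1}$, and $\|h_0\|_H^2\le2^j(n+1)$. So $h:=h_0/\int h_0\,d\nu$ satisfies $\lb_n\|h\|_H^2\le8^{j+1}n\lb_n\le8\cdot2^{-j}$. Lemmas \ref{lem.center} and \ref{lem.sufficient} complete the proof.
\end{proofof}

\begin{example}[Harmonic functions]
Let $\cX=[0,1]^d$ with $d\ge2$, and let $E$ be the closure of the harmonic polynomials in $C(\cX)$. All members of $E$ are harmonic in the open cube. We show that $r_{g,\e}(N)\le d$.

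Choose $J\in\N$ such that $g$ oscillates by at most $\e/2$ on boxes with sides at most $1/J$. For $l=1,\ldots,N$, let $W_l$ be the set of all $x\in\cX$ for which some coordinate of $Jx$ has its fractional part in $(\frac{l-1}N,\frac lN)$. No point lies in more than $d$ of these sets. The set $K_l:=\cX\setminus W_l$ is a finite union of disjoint closed boxes, possibly degenerate, with sides at most $1/J$. Its complement in $\R^d$ is connected, because every point of $W_l$ lies on a hyperplane that misses $K_l$. On $K_l$, the function $g$ is within $\e/2$ of a function that is constant near each box and hence harmonic near $K_l$. By Theorem \ref{thm.walsh} there is a harmonic polynomial whose exceptional set is contained in $W_l$.

Theorem \ref{thm.main}(i) now gives the following. \emph{There is a continuous kernel on $[0,1]^d$ whose RKHS contains only functions that are harmonic in the open cube and whose SVM is, for suitable $\lb_n$, universally $L$-consistent for every admissible loss.} By the maximum principle, no decision function $f_D$ can be positive somewhere in the cube and negative on all of its boundary. Nevertheless the SVM classifier learns every distribution, including those whose positive class is a ball in the interior.
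\end{example}

\begin{example}[The centered Gaussian RBF kernel]
Let $\cX=[0,1]^d$ with $d\ge1$, let $\nu$ be the uniform distribution, and let $k(x,x')=\exp(-\|x-x'\|_2^2/\gamma^2)$ with fixed $\gamma>0$. Every function in the RKHS of $k^\nu$ has integral zero. We prove the following. \emph{If
\[
 \lb_n=\exp\bigl(-n^{1/d}(\log n)^\beta\bigr),\qquad1-\tfrac1d<\beta<1,
\]
then the SVM with kernel $k^\nu$ is universally $L$-consistent for every Lipschitz admissible loss. In particular, the SVM classifier is universally consistent.}

The kernel $k$ is universal, see \citet[Cor.\,4.58]{SC08}, so it suffices to check the other assumptions of Lemma \ref{lem.center}, with means. Constants may depend on $d$ and $\gamma$. On $\R^d$ we have $k=\sum_ae_a\otimes e_a$, where $a$ runs through the multi-indices and
\[
 e_a(x):=\bigl((2/\gamma^2)^{|a|}/a!\bigr)^{1/2}x^ae^{-\|x\|_2^2/\gamma^2}.
\]
Let $p:=\lceil n^{1/d}(\log n)^{(\beta-1)/2}\rceil$. On $\cX$, the sum $\sum_{|a|\ge p}e_a^2$ is a Poisson tail, which is at most $(2d/\gamma^2)^p/p!=o(\lb_n)$. There are at most $p^d=o(n)$ other indices, so (\ref{tail}) gives (C).

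To construct $h$, fix $1-\beta<\alpha<\alpha'<1/d$. Choose an odd integer $m\sim n^{1/d}(\log n)^{-\alpha}$ and an integer $R\sim n^{1/d}(\log n)^{-\alpha'}$. With the Chebyshev polynomial $T_m$, put
\[
 q(t):=\Bigl(\frac{T_m(t)}{mt}\Bigr)^{2d},\qquad\phi(x):=m^de^{-\|x\|_2^2/\gamma^2}\prod_{l=1}^dq(x^{(l)}),
\]
where $x^{(l)}$ denotes the $l$-th coordinate. Since $|T_m(\sin\vartheta)|=|\sin m\vartheta|$, the polynomial $q$ satisfies $0\le q(t)\le\min\{1,|mt|^{-2d}\}$ on $[-1,1]$ and $q(t)\ge(2/\pi)^{2d}$ for $|t|\le1/m$. Its degree is less than $2dm$, and the moduli of its coefficients add up to at most $3^{2dm}$. Expanding in the $e_a$, we see that $\phi$ has norm at most $e^{O(m\log m)}$ in the Gaussian RKHS on $\R^d$.

Partition $\cX$ into $N=R^d$ cubes $Q$ with side $1/R$ and centers $z_Q$, and let $h_Q$ be the restriction of $\phi(\cdot-z_Q)$ to $\cX$. Translation and restriction do not increase the norm, and $m\log m=o(\log(1/\lb_n))$. Hence $\max_Q\lb_n\|h_Q\|_H^2\to0$. The lower bound on $q$ gives $\int h_Q\,d\nu\ge c>0$. In each coordinate, the sum of $q$ over the intervals not containing $x^{(l)}$ is at most $\tau:=2\sum_{i\ge0}(m(i+\frac12)/R)^{-2d}=O((R/m)^{2d})$. Therefore
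\[
 \sum_{Q\not\ni x}h_Q(x)\le m^d\bigl((1+\tau)^d-1\bigr)=:N\eta_n,\qquad\text{where }\eta_n=O\bigl((R/m)^d\bigr)\to0 .
\]

Now fix $\mu$, and call $Q$ good if $\mu(Q)\le3/N$ and $\int_{\cX\setminus Q}h_Q\,d\mu\le3\eta_n$. By Markov's inequality at least $N/3$ cubes are good. Let $Z$ be the number of good cubes missed by the sample. Since $n/N\sim(\log n)^{d\alpha'}=o(\log n)$, Lemma \ref{lem.empty} gives $Z/\Ex Z\to1$ in probability. Conditionally on a good cube $Q$ being missed, $\frac1n\sum_ih_Q(x_i)$ has expectation at most $6\eta_n$ for large $n$. So the expected number of missed good cubes for which this mean exceeds $\sqrt{\eta_n}$ is at most $6\sqrt{\eta_n}\,\Ex Z$. With high probability there is thus a cube with $\frac1n\sum_ih_Q(x_i)\le\sqrt{\eta_n}$, and the non-negative function $h:=h_Q/\int h_Q\,d\nu$ has the properties required in Lemma \ref{lem.center}.
\end{example}

\end{document}
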